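# Variance Is Enough: Graph-Independent Rademacher Averages for Betweenness Centrality

Claude

*Autonomous unpublished manuscript*

*"Frustra fit per plura quod potest fieri per pauciora" — William of Ockham*

We show that when Betweenness Centrality (BC) is estimated by sampling sources or pairs of vertices, the empirical Rademacher average is controlled by the wimpy variance alone. On every graph with positive edge weights, and every sample of size $m$ with empirical wimpy variance $\beta$, it is $O(\sqrt{\beta\ln(e/\beta)/m})$, and this bound is tight. Hence $O(\varepsilon^{-2}\ln(2/\delta))$ uniform samples estimate the BC of all vertices within $\varepsilon$, with probability $1-\delta$, whatever the size or diameter of the graph. The same statement is false for sampling single shortest paths. Our main tool is a bound on covering numbers: the functions used by these estimators have $L_1$ covers of size $19/\varepsilon^2$ on undirected graphs, and of polynomial size on directed graphs, under every distribution. We also give a graph-independent sample size for group betweenness on undirected graphs.

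CCS Concepts: • **Theory of computation → Shortest paths; Sample complexity and generalization bounds**.

Additional Key Words and Phrases: Couplings, Covering numbers, Path switching, Wimpy variance

## 1 INTRODUCTION

The BC of a vertex is the probability that it lies inside a random Shortest Path (SP) between two random vertices. There are three standard ways to estimate it. The $\mathsf{rk}$ estimator samples single SPs [16], the $\mathsf{ab}$ estimator samples pairs and uses all their SPs [17], and the $\mathsf{bp}$ estimator samples sources [5, 11].

Cousins, Wohlgemuth, and Riondato [7] compare the three within one framework, Bavarian. They prove that the Rademacher averages satisfy $\mathsf R_m(\mathsf{bp})\le \mathsf R_m(\mathsf{ab})\le \mathsf R_m(\mathsf{rk})$, and that the wimpy variances are ordered in the same way. They bound the empirical Rademacher average of $\mathsf{rk}$ by

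$$12\sqrt{\frac{d\,\beta\ln(e^6/\beta)}{m}},\qquad d=\lfloor\log_2(\mathsf{vd}(G)-2)\rfloor+1, \tag{1}$$

where the vertex-diameter $\mathsf{vd}(G)$ is the largest number of vertices on an SP. The ordering then passes the dependence on $d$ to the other two estimators. In one of their experiments, replacing $\mathsf{ab}$ with $\mathsf{bp}$ divides the wimpy variance by about five and the Rademacher average by about two, as if the variance were all that mattered.

This suggests a question: *how much more than the wimpy variance can the Rademacher average of a BC estimator measure?* For general families of functions, the Rademacher average also measures how many essentially different functions there are. We show that for $\mathsf{ab}$ and $\mathsf{bp}$ no graph can make this number large.

*Contributions.* We prove the following.

- The $\mathsf{ab}$ and $\mathsf{bp}$ families have polynomial covering numbers, uniformly over all graphs and distributions (Thm. 4.1). The exponent is 2 on undirected graphs, which is optimal for $\mathsf{ab}$.
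- For these two estimators, (1) holds with $d=2$ on all undirected graphs and $d=14$ on all directed graphs (Thm. 4.2). This gives variance-aware sample sizes that involve no other parameter of the graph (Thm. 4.3).
- The $\mathsf{rk}$ estimator can need $\Omega(\varepsilon^{-2}\ln\mathsf{vd}(G))$ samples (Thm. 4.4). The dependence on the vertex-diameter is therefore the price of breaking ties independently.
- On undirected graphs, $O(\varepsilon^{-2}(k\ln(2k/\varepsilon)+\ln(1/\delta)))$ samples estimate the group betweenness of all sets of at most $k$ vertices (Thm. 6.1).

The more routine proofs are in App. A.

## 2 RELATED WORK

Source sampling was first analyzed with a union bound, which gives $O(\varepsilon^{-2}\ln(n/\delta))$ samples on $n$ vertices [5, 11]. Riondato and Kornaropoulos [16] replace $n$ with $\mathsf{vd}(G)$ for $\mathsf{rk}$, and [7] extends this to all three estimators. The sharpest a priori bound we know is due to Pellegrina and Vandin [15]. It uses the maximum variance and the average SP length. Since it also applies to $\mathsf{rk}$, Thm. 4.4 forces it to grow with the graph. For group betweenness, the known bounds depend on $n$ [13] or on $\mathsf{vd}(G)$ [14].

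Graph-independent bounds were known when SPs are unique, because the relevant VC-dimensions are then constant [1, 8, 16]. Riondato and Upfal [17] use pseudodimension to allow a single tie. That approach cannot cover all graphs, as the pseudodimension of $\mathsf{ab}$ is unbounded (Lemma 4.5).

Our proofs borrow several ideas. Exchanging portions of paths to cancel terms of a determinant is the method of Lindström [12] and Gessel and Viennot [9]. Bodwin [2] constructs distance preservers from the fact that two of any three directed paths visit two common vertices in the same order. We also use Cramer's rule as in skeleton approximation of matrices [10], and a random-subset argument in the style of Clarkson and Shor [6].

## 3 PRELIMINARIES

### 3.1 BC and Its Estimators

Let $G=(V,E)$ be a directed or undirected graph with $n$ vertices and *positive* edge weights. For an ordered pair $z=(u,v)$ of distinct vertices, let $\Gamma_z$ be the set of SPs from $u$ to $v$, and let $P_z$ be uniform on $\Gamma_z$. If $v$ is unreachable, $\Gamma_z$ contains only an empty path. We write $\mathsf{int}(p)$ for the set of internal vertices of $p$, and $p[s,t]$ for its portion between $s$ and $t$, inclusive. For $W\subseteq V$, the *$W$-trace* of $p$ lists $W\cap\mathsf{int}(p)$ in the order of $p$. Define

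$$f_w(z)\doteq\Pr\big(w\in\mathsf{int}(P_z)\big).$$

The BC $\mathsf b(w)$ is the mean of $f_w$ over all pairs. Each estimator averages one function per vertex $w$ over $m$ independent samples:

- $\mathsf{ab}$ draws a uniform pair $z$ and evaluates $f_w(z)$;
- $\mathsf{bp}$ draws a uniform vertex $u$ and evaluates $\frac1{n-1}\sum_{v\ne u}f_w(u,v)$;
- $\mathsf{rk}$ draws a uniform pair $z$, then $P_z$, and evaluates $\mathbb 1[w\in\mathsf{int}(P_z)]$.

We denote the family of functions of estimator $\mathsf A$ by $\mathcal F_{\mathsf A}$.

### 3.2 Bounding the Supremum Deviation

For a family $\mathcal F$, a sample $\mathcal S=(z_1,\dots,z_m)$, and independent uniform signs $\lambda_i$, the *empirical Rademacher average* and the *empirical wimpy variance* are

$$\hat{\mathsf R}_m(\mathcal F,\mathcal S)\doteq\mathbb E_\lambda\sup_{f\in\mathcal F}\frac1m\sum_i\lambda_if(z_i),\qquad \beta\doteq\sup_{f\in\mathcal F}\frac1m\sum_if(z_i)^2 .$$

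The *Rademacher average* $\mathsf R_m$ is the mean of $\hat{\mathsf R}_m$ over an i.i.d. sample, and the *wimpy variance* is $\sup_f\mathbb E f^2$. The *supremum deviation* $\mathsf{SD}$ is $\sup_f|\frac1m\sum_if(z_i)-\mathbb Ef|$, which for our families is the largest estimation error.

**Theorem 3.1 (entropy integral [18]).** *Let $N_2(\gamma)$ be the least number of balls of radius $\gamma$, in the empirical $L_2$ norm, that cover a real-valued family $\mathcal F$. Then*

$$\hat{\mathsf R}_m(\mathcal F,\mathcal S)\le\frac{12}{\sqrt m}\int_0^{\sqrt\beta}\sqrt{\ln N_2(\gamma)}\,\mathrm d\gamma .$$

**Theorem 3.2 ([3, 4]; see [7, Thms. 3.1 and 5.3]).** *Let $\mathcal F$ take values in $[0,1]$ and have wimpy variance at most $\mathsf v$. With $t=\ln(2/\delta)$, each of the following holds with probability at least $1-\delta$:*

$$\mathsf{SD}\le2\mathsf R_m+\sqrt{\frac t{2m}},\qquad \mathsf{SD}\le 2\mathsf R_m+\sqrt{\frac{2t(\mathsf v+4\mathsf R_m)}m}+\frac t{3m}.$$

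For a distribution $\mu$, write $\|f\|\doteq\mathbb E_\mu|f|$. The *covering number* $N(\mathcal F,\mu,\varepsilon)$ is the least size of a set of $[0,1]$-valued functions such that every $f\in\mathcal F$ is within $\varepsilon$ of one of them in this norm.

## 4 STATISTICAL PROPERTIES OF THE ESTIMATORS

Throughout this section, $\mathsf A\in\{\mathsf{ab},\mathsf{bp}\}$. We set $d=2$ if $G$ is undirected and $d=14$ if it is directed. Our main result is proved in Sect. 5.

**Theorem 4.1.** *For every distribution $\mu$ on the domain of $\mathcal F_{\mathsf A}$ and every $\varepsilon\in(0,1]$,*

$$N(\mathcal F_{\mathsf A},\mu,\varepsilon)\le\begin{cases}19/\varepsilon^2&\text{if $G$ is undirected,}\\ (20/\varepsilon)^{14}&\text{if $G$ is directed.}\end{cases}$$

Taking $\mu$ to be the empirical distribution answers the question from Sect. 1.

**Theorem 4.2.** *For every sample $\mathcal S$ of size $m$,*

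$$\hat{\mathsf R}_m(\mathcal F_{\mathsf A},\mathcal S)\le12\sqrt{\frac{d\,\beta\ln(e^5/\beta)}m}. \tag{2}$$

*If $G$ is undirected, then also $\hat{\mathsf R}_m\le\sqrt{350/m}$. If some vertex has BC zero, then $\hat{\mathsf R}_m\ge\sqrt{\beta/(8m)}$.*

The last condition holds, for example, in any undirected graph with a leaf. The wimpy variance then determines the empirical Rademacher average within a factor $O(\sqrt{\ln(e/\beta)})$. The bound $\sqrt{350/m}$ improves on $\sqrt{262(\lfloor\log_2(\mathsf{vd}(G)-2)\rfloor+1)/m}$, from [7, Thm. 5.4], whenever $\mathsf{vd}(G)\ge4$.

### 4.1 Sufficient Sample Size

**Theorem 4.3.** *Let $\varepsilon,\delta\in(0,1)$, and let $\mathsf v\le1$ be an upper bound to the wimpy variance of $\mathcal F_{\mathsf A}$. If*

$$m\ge\frac{\mathsf v+\varepsilon}{\varepsilon^2}\max\left\{2304\,d\ln\frac{e^5}{\mathsf v+\varepsilon},\ 12\ln\frac2\delta\right\},$$

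*then, with probability at least $1-\delta$, all BC estimates are within $\varepsilon$ of their exact values.*

The choice $\mathsf v=1$ is always valid and gives $m=O(\varepsilon^{-2}\ln(2/\delta))$, the order needed to estimate the bias of a single coin. In particular, the last sample size of a progressive-sampling schedule can be fixed without looking at the graph.

### 4.2 Lower Bounds

No such result holds for $\mathsf{rk}$.

**Theorem 4.4.** *There is a constant $c>0$ such that, for each $L\ge2$, some unweighted undirected graph with $\mathsf{vd}(G)=6L+1$ has the following property. For every $m$, both $\mathsf R_m(\mathsf{rk})$ and the expected supremum deviation of $\mathsf{rk}$ are at least $c\min\{1,\sqrt{(\ln L)/m}\}$.*

On these graphs, $\mathsf R_m(\mathsf{rk})/\mathsf R_m(\mathsf{ab})=\Omega(\sqrt{\ln\mathsf{vd}(G)})$ for all $m\ge\ln L$. The next lemma shows that our upper bounds have the right form, and that they do not follow from a bound on the pseudodimension.

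**Lemma 4.5.** *The following hold over undirected graphs.*

1. *For $\mathsf{ab}$, the exponent 2 in Thm. 4.1 cannot be lowered.*
2. *For both $\mathsf{ab}$ and $\mathsf{bp}$, there are graphs with arbitrarily small wimpy variance $\mathsf v$ and $\lim_{m\to\infty}\sqrt m\,\mathsf R_m=\Theta(\sqrt{\mathsf v\ln(1/\mathsf v)})$. Thus the logarithm in (2) is necessary.*
3. *The pseudodimension of $\mathcal F_{\mathsf{ab}}$ is unbounded.*

## 5 COVERING THE FAMILIES

It suffices to prove Thm. 4.1 for $\mathsf{ab}$. Indeed, extend a distribution on sources to one on pairs by choosing the target uniformly. Averaging over the target maps $\mathcal F_{\mathsf{ab}}$ onto $\mathcal F_{\mathsf{bp}}$, preserves the range $[0,1]$, and does not increase $L_1$ distances. From now on, $\mu$ is a fixed distribution on pairs.

### 5.1 Switching Paths

Let $p\in\Gamma_z$ and $q\in\Gamma_{z'}$, and let $s,t$ be internal to both. If $G$ is directed, assume that $s$ precedes $t$ on both. The *switch at $s,t$* exchanges $p[s,t]$ with $q[s,t]$, reversing them if necessary in the undirected case. Call the result $(p',q')$.

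**Lemma 5.1.** *We have $p'\in\Gamma_z$ and $q'\in\Gamma_{z'}$. The switch preserves the set of common internal vertices, and the order in which each of the two paths visits this set.*

*Proof.* The exchanged portions have equal length, so $p'$ and $q'$ are walks of minimum length. Since weights are positive, neither repeats a vertex. The total number of internal occurrences of each vertex in the two paths is unchanged, so the common internal vertices are unchanged. A common vertex on $p[s,t]$ must lie on $q[s,t]$, as otherwise $q'$ would visit it twice, and vice versa. Both portions order these vertices by their distance from $s$. □

In an undirected graph, the first and last common internal vertices on $p$ form the unique pair of such vertices at maximum distance. They are therefore also the extreme ones on $q$. The *full switch* is the switch at these two vertices, or the identity if there are fewer than two. By Lemma 5.1, it is an involution of $\Gamma_z\times\Gamma_{z'}$, so it preserves the uniform distribution.

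### 5.2 Undirected Graphs

We show that vertices that are often consecutive on a trace have nearly proportional functions. Let $b_x\doteq\|f_x\|$, and let $W$ be a set of vertices with $b_x>0$. For distinct $x,y\in W$, let $g_{xy}(z)$ be the probability that $x$ and $y$ are consecutive, in either order, in the $W$-trace of $P_z$. Put

$$b_{xy}\doteq\|g_{xy}\|,\qquad \Delta(x,y)\doteq\min\{b_x,b_y\}\left\|\frac{f_x}{b_x}-\frac{f_y}{b_y}\right\| .$$

**Lemma 5.2.** *If $G$ is undirected, then $\sum_{\{x,y\}\subseteq W}b_{xy}\,\Delta(x,y)\le4$.*

*Proof.* We first show that, for all pairs $z,z'$,

$$\sum_{x\in W}\ \sum_{y\in W\setminus\{x\}}\big|g_{xy}(z)f_x(z')-f_x(z)g_{xy}(z')\big|\le4. \tag{3}$$

Draw $P\in\Gamma_z$ and $P'\in\Gamma_{z'}$ uniformly and independently. The first product in (3) is the probability that $x$ is internal to both paths and consecutive with $y$ in the trace of $P$. On this event, $x$ lies on $P[s,t]$, where $s,t$ are the extreme common internal vertices (possibly $s=t$). Split the event into $A_{xy}$, where $y$ also lies on $P[s,t]$, and $B_{xy}$, where it does not. Define $A'_{xy}$ and $B'_{xy}$ in the same way for the second product, using $P'$.

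The full switch maps $A_{xy}$ bijectively onto $A'_{xy}$, so their probabilities cancel. Each term in (3) is thus at most $\Pr(B_{xy})+\Pr(B'_{xy})$. The trace of $P$ enters $P[s,t]$ at most once and leaves it at most once, so every outcome belongs to at most two events $B_{xy}$. The same holds for the events $B'_{xy}$, and (3) follows.

Now average over $z'\sim\mu$ inside the absolute values, by Jensen's inequality, and over $z\sim\mu$ outside. This gives

$$\sum_{x}\sum_{y\neq x}\|b_xg_{xy}-b_{xy}f_x\|\le4 . \tag{4}$$

If $b_y\le b_x$, the triangle inequality yields

$$b_{xy}\Delta(x,y)=b_{xy}\Big\|f_y-\frac{b_y}{b_x}f_x\Big\|\le\|b_{xy}f_y-b_yg_{xy}\|+\frac{b_y}{b_x}\|b_xg_{xy}-b_{xy}f_x\| .$$

Sum over unordered pairs and apply (4). □

*Proof of Thm. 4.1 for undirected graphs.* Scan the vertices with $b_y>0$ in non-increasing order of $b_y$. Starting from $W=\emptyset$, add $y$ to $W$ if $\Delta(x,y)>\varepsilon/2$ for every $x$ already in $W$. For the final $W$, Lemma 5.2 gives $\sum_{\{x,y\}}b_{xy}\le8/\varepsilon$. A trace has at most one more vertex than it has consecutive pairs. Taking expectations,

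$$\sum_{x\in W}b_x\le1+\sum_{\{x,y\}\subseteq W}b_{xy}\le1+\frac8\varepsilon .$$

By construction, every scanned $f_y$ is within $\varepsilon/2$ of $b_yf_x/b_x$, for some $x\in W$ with $b_x\ge b_y$. Rounding $b_y$ down to a multiple of $\varepsilon/2$ adds error at most $\varepsilon/2$. A cover is therefore given by the zero function and the functions $\tau f_x/b_x$, where $x\in W$ and $\tau\le b_x$ is a positive multiple of $\varepsilon/2$. These take values in $[0,1]$, and their number is at most

$$1+\frac2\varepsilon\Big(1+\frac8\varepsilon\Big)\le\frac{19}{\varepsilon^2}.\qquad\square$$

### 5.3 Directed Graphs

Two directed SPs can visit many common vertices in opposite orders, and then no switch is available. We therefore use three paths, and replace the $2\times2$ determinants in (3) with $3\times3$ ones. This shows that most functions $f_x$ are close to one of a few two-dimensional subspaces.

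For distinct vertices $a,c$, let $h_{ac}(z)$ be the probability that both are internal to $P_z$, with $a$ before $c$. For $L\subseteq V$, let $\mathcal H(L)$ be the union of all subspaces spanned by two functions from $\{h_{ac}:a,c\in L,\ a\ne c\}$. Let $\rho(x,L)$ be the distance from $f_x$ to $\mathcal H(L)$.

**Lemma 5.3.** *For every $U\subseteq V$ with $|U|\ge3$, we have $\sum_{x\in U}\rho(x,U\setminus\{x\})^3\le72$.*

*Proof.* Fix $x\in U$. A path has *label* $e=(a,c)$ if $a,x,c$ are consecutive, in this order, in its $U$-trace. Let $J_e(z)$ be the probability that $P_z$ has label $e$. Given that $a$ and $c$ are internal to $P_z$ in this order, $P_z[a,c]$ is uniform on $\Gamma_{(a,c)}$. Hence $J_e$ is a constant multiple of $h_{ac}$.

Let $f_x^\circ\doteq\sum_eJ_e$, let $r_x$ be the distance from $f^\circ_x$ to $\mathcal H(U\setminus\{x\})$, and let $\alpha_x\doteq\|f_x-f_x^\circ\|$. Then $\rho(x,U\setminus\{x\})\le r_x+\alpha_x$. Since $\alpha_x$ is the probability that $x$ is first or last in the trace,

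$$\sum_{x\in U}\alpha_x^3\le\sum_{x\in U}\alpha_x\le2. \tag{5}$$

It remains to bound the $r_x$.

*Step 1: determinants bound the distance.* For independent $z_1,z_2,\ldots\sim\mu$, define $D_0\doteq1$ and

$$D_k\doteq\sum_{e_1,\dots,e_k}\mathbb E\left|\det\big(J_{e_j}(z_i)\big)_{i,j\le k}\right| .$$

We claim that $D_{k+1}\ge r_xD_k$ for $k\le2$. Fix $z_1,\dots,z_k$ and $e_1,\dots,e_k$ whose determinant $\theta$ is nonzero. Moving the sum over $e_{k+1}$ inside the absolute value can only decrease it, and turns the last column of the larger determinant into $f^\circ_x$. Expansion along the last row then gives

$$\theta\cdot\big(f^\circ_x(z_{k+1})-h(z_{k+1})\big),$$

where $h$ is a fixed linear combination of $J_{e_1},\dots,J_{e_k}$. As $h\in\mathcal H(U\setminus\{x\})$, the mean absolute value over $z_{k+1}$ is at least $|\theta|r_x$. This proves the claim, so $r_x^3\le D_3$.

*Step 2: switching cancels terms of $D_3$.* Given $z_1,z_2,z_3$, draw independent uniform paths $P_i\in\Gamma_{z_i}$. Let $X$ be the set of vertices of $U$ internal to all three. Call $x\in X$ *flanked* if there are $i<j$ and $s,t\in X\setminus\{x\}$ such that both $P_i$ and $P_j$ visit $s,x,t$ in this order.

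When $x$ is flanked, choose the first such tuple $(i,j,s,t)$ in a fixed ordering, and switch $P_i$ and $P_j$ at $s,t$. By Lemma 5.1, this preserves $X$ and its order on each path. The same tuple is therefore chosen after the switch, so the map is a probability-preserving involution. Since $s,t\in U$, the labels of $P_i$ and $P_j$ are determined by the switched portions, and the map exchanges them.

For fixed $z_1,z_2,z_3$, the determinant $\det(J_{e_j}(z_i))$ is the expectation of

$$\chi_{e_1e_2e_3}\doteq\sum_{\pi\in S_3}\operatorname{sgn}(\pi)\,\mathbb 1\big[P_i\text{ has label }e_{\pi(i)}\text{ for }i=1,2,3\big].$$

The involution negates $\chi$, so the outcomes in which $x$ is flanked contribute zero. Moreover, $\sum_{e_1,e_2,e_3}|\chi_{e_1e_2e_3}|\le6$ in every outcome, and this sum vanishes unless $x\in X$. Thus

$$r_x^3\le D_3\le6\Pr(x\in X\text{ and $x$ is not flanked}). \tag{6}$$

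*Step 3: at most four vertices of $X$ are not flanked.* Take any five vertices $y_0,\dots,y_4\in X$. For each $k\in\{1,\dots,4\}$, two of the three paths visit $y_0$ and $y_k$ in the same order. There are only three pairs of paths, so one pair does so for two indices $k\ne k'$.

These two paths visit $y_0,y_k,y_{k'}$ in the same order. This is immediate if $y_0$ is in the middle. Otherwise, both paths order $y_k$ and $y_{k'}$ by distance from $y_0$, or both by distance to $y_0$. The middle vertex of the three is therefore flanked.

Summing (6) over $x\in U$ gives $\sum_xr_x^3\le24$. By (5) and Minkowski's inequality, the sum in the statement is at most $(24^{1/3}+2^{1/3})^3<72$. □

*Proof of Thm. 4.1 for directed graphs.* Let $W$ be a maximal set of vertices whose functions are at pairwise distance greater than $\varepsilon$. These functions form a cover. Put $\ell=\lfloor9216/\varepsilon^3\rfloor$. We may assume $|W|>\ell$.

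Choose a uniform $(\ell+1)$-subset $U$ of $W$ and a uniform $x\in U$, and let $L=U\setminus\{x\}$. By Lemma 5.3 and Markov's inequality,

$$\Pr\big(\rho(x,L)>\varepsilon/4\big)\le\frac{72\cdot64}{(\ell+1)\varepsilon^3}\le\frac12 .$$

Given $L$, the vertex $x$ is uniform on $W\setminus L$. Hence, for some $L$, at least half of the functions $f_x$ with $x\in W\setminus L$ are within $\varepsilon/4$ of $\mathcal H(L)$.

Their nearest points in $\mathcal H(L)$ have norm at most $1+\varepsilon/4$ and are more than $\varepsilon/2$ apart. By comparing volumes of balls, a subspace of dimension at most two contains at most $(4/\varepsilon+2)^2\le36/\varepsilon^2$ such points. The set $\mathcal H(L)$ is a union of at most $\ell^4/2$ subspaces, so

$$|W|\le\ell+\frac{36\,\ell^4}{\varepsilon^2}\le\frac{37\cdot9216^4}{\varepsilon^{14}}\le\Big(\frac{20}\varepsilon\Big)^{14}.\qquad\square$$

## 6 EXTENSIONS

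Since $\mu$ is arbitrary, our upper bounds also hold for non-uniform demands between pairs. They extend to edge betweenness by subdividing every edge.

Group betweenness requires another idea. For $S\subseteq V$, let $f_S(z)\doteq\Pr(S\cap\mathsf{int}(P_z)\ne\emptyset)$. The *group betweenness* of $S$ is the mean of $f_S$ over all pairs. Let $\mathcal F^k_{\mathsf{ab}}\doteq\{f_S:|S|\le k\}$, and obtain $\mathcal F^k_{\mathsf{bp}}$ by averaging over targets.

**Theorem 6.1.** *If $G$ is undirected, then for $\mathsf A\in\{\mathsf{ab},\mathsf{bp}\}$ and every sample $\mathcal S$ of size $m$,*

$$\hat{\mathsf R}_m(\mathcal F^k_{\mathsf A},\mathcal S)\le\sqrt{\frac{3k\ln(m+1)}{2m}} .$$

*Hence $O(\varepsilon^{-2}(k\ln(2k/\varepsilon)+\ln(1/\delta)))$ samples estimate the group betweenness of all sets of size at most $k$ within $\varepsilon$, with probability at least $1-\delta$.*

The proof of [7, Thm. 4.2] compares $\mathsf{ab}$ with $\mathsf{rk}$ by applying Jensen's inequality to independent paths. That step needs only the marginal distributions of the paths, so we are free to correlate them.

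*Proof.* Fix pairs $z_i=(u_i,v_i)$ and draw independent uniform paths $P_i\in\Gamma_{z_i}$. Write $p\leftarrow q$ for the first path produced by the full switch of $(p,q)$, and set

$$Q_i\doteq\big(\cdots\big((P_i\leftarrow P_{i-1})\leftarrow P_{i-2}\big)\cdots\big)\leftarrow P_1 .$$

Just before the step that uses $P_j$, the current path is independent of $P_j$. The full switch preserves the uniform distribution, so by induction $Q_i$ is uniform on $\Gamma_{z_i}$.

The *pattern* of a vertex $x$ is the vector $(\mathbb 1[x\in\mathsf{int}(Q_i)])_{i\le m}$. To count patterns, let

$$V_j\doteq\mathsf{int}(P_j)\setminus\bigcup_{l<j}\mathsf{int}(P_l).$$

If $i<j$, then $\mathsf{int}(Q_i)$ misses $V_j$. If $i\ge j$, consider the construction of $Q_i$ just after the step that uses $P_j$, or at the start if $i=j$. The common internal vertices of the current path and $P_j$ then form a possibly empty interval $I$ of $P_j$, along which the distance from $u_i$ is monotone.

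Each of the $j-1$ later steps deletes the vertices in one range of distances from $u_i$, and inserts no vertex of $V_j$. Thus $\mathsf{int}(Q_i)\cap V_j$ is the intersection of $V_j$ with a union of at most $j$ intervals of $P_j$. As $x$ moves through $V_j$ along $P_j$, each coordinate of its pattern changes at most $2j$ times. Including the zero pattern, the number of patterns is therefore at most

$$1+\sum_{j=1}^m(1+2jm)\le(m+1)^3 .$$

The vector $(\mathbb 1[S\cap\mathsf{int}(Q_i)\ne\emptyset])_{i\le m}$ is the coordinatewise maximum of $k$ patterns, so it takes at most $(m+1)^{3k}$ values. By Massart's lemma [3], a set of $K$ binary vectors has empirical Rademacher average at most $\sqrt{\ln K/(2m)}$. Jensen's inequality now gives

$$\hat{\mathsf R}_m(\mathcal F^k_{\mathsf{ab}},\mathcal S)\le\mathbb E_Q\,\mathbb E_\lambda\max_{|S|\le k}\frac1m\sum_i\lambda_i\mathbb 1[S\cap\mathsf{int}(Q_i)\ne\emptyset]\le\sqrt{\frac{3k\ln(m+1)}{2m}} .$$

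For $\mathsf{bp}$, apply Jensen's inequality once more, to the targets. The sample size follows from Thm. 3.2. □

## 7 CONCLUSIONS

For pair sampling and source sampling, the Rademacher average is controlled by the wimpy variance up to a necessary logarithm, and the sample complexity does not grow with the graph. For path sampling it does.

Our constants are large, so on graphs of small diameter the bounds of [15] and the data-dependent bounds of [7] may remain preferable in practice. We do not know the optimal covering exponent for directed graphs, or whether Thm. 6.1 extends to them.

## A MISSING PROOFS

*Proof of Thm. 4.2.* For $[0,1]$-valued functions, the squared $L_2$ distance is at most the $L_1$ distance. Thus $N_2(\gamma)\le N(\mathcal F_{\mathsf A},\mu,\gamma^2)\le(20/\gamma^2)^d$, where $\mu$ is the empirical distribution. The mean of $\ln(20/\gamma^2)$ over $(0,\sqrt\beta)$ is $\ln(20/\beta)+2\le\ln(e^5/\beta)$. Theorem 3.1 and concavity of the square root give (2), whose right-hand side is read as zero when $\beta=0$.

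Subtracting $1/2$ from every function leaves $\hat{\mathsf R}_m$ and $N_2$ unchanged, and makes $\beta\le1/4$. On undirected graphs $N_2(\gamma)\le19/\gamma^4$, so the same computation gives

$$\hat{\mathsf R}_m\le6\sqrt{\frac{\ln19+4\ln2+4}m}\le\sqrt{\frac{350}m}.$$

If some vertex has BC zero, the family contains the zero function. For $f$ attaining $\beta$, Khintchine's inequality $\mathbb E|\sum_i\lambda_ia_i|\ge(\sum_ia_i^2/2)^{1/2}$ gives

$$\hat{\mathsf R}_m\ge\frac1{2m}\mathbb E\Big|\sum_i\lambda_if(z_i)\Big|\ge\sqrt{\frac\beta{8m}}.\qquad\square$$

*Proof of Thm. 4.3.* Write $R=\mathsf R_m$ and $\varphi(t)=t\ln(e^5/t)$, which is concave and increasing on $[0,5]$. Squaring is 2-Lipschitz on $[0,1]$, so symmetrization and contraction [3, Ch. 11] give $\mathbb E\beta\le\mathsf v+4R$. Taking expectations in (2) yields

$$mR^2\le144\,d\,\varphi(\mathsf v+4R).$$

The ratio $\varphi(\mathsf v+4R)/R^2$ is strictly decreasing in $R\in(0,1]$. Thus $R>\varepsilon/4$ would imply $m<2304\,d\,\varphi(\mathsf v+\varepsilon)/\varepsilon^2$, contrary to the hypothesis. So $R\le\varepsilon/4$, and the second bound in Thm. 3.2 is at most $\varepsilon/2+\varepsilon/\sqrt6+\varepsilon/36<\varepsilon$. □

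*Proof of Thm. 4.4.* We use a standard estimate. If $Y_1,\dots,Y_L$ are independent sums of $M\ge1$ uniform signs, and $r=\min\{M,\lfloor\log_2L\rfloor\}$, then

$$\mathbb E\max_jY_j\ge\sqrt{Mr}/16. \tag{7}$$

To see this, split each sum into $r$ blocks of at least $M/(2r)$ terms. With probability at least $1-(1-2^{-r})^L\ge1/2$, some $Y_j$ has all block sums nonnegative. By Khintchine's inequality, the first such $Y_j$ has conditional mean at least $\sqrt{Mr}/4$. Finally, the negative part of the maximum is at most $(Y_1)_-\mathbb 1[Y_2<0]$, whose mean is at most half that of the positive part of the maximum. This proves (7).

Take vertices $c_0,\dots,c_{3L}$. For each $1\le j\le3L$, form a diamond by adding two vertices $a_j,a_j'$, each adjacent to $c_{j-1}$ and $c_j$. Call a pair *long* if it has one endpoint in the first $L$ diamonds and the other in the last $L$. A uniform pair is long with probability at least $2/9$.

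Condition on the sampled pairs, and let $M$ of them be long. For $L<j\le2L$, let $\xi_{ij}$ indicate that $a_j$ is internal to the $i$-th path. For long pairs, these indicators are independent fair bits. Write

$$\sum_i\lambda_i\xi_{ij}=T_j+Z_j,\qquad Z_j\doteq\sum_{i\text{ long}}\lambda_i\big(\xi_{ij}-\tfrac12\big).$$

The vector $T$ has mean zero and is independent of $Z$, and the $2Z_j$ are independent sums of $M$ signs. By Jensen's inequality, (7), and $M\le m$,

$$\mathbb E\max_j(T_j+Z_j)\ge\mathbb E\max_jZ_j=\Omega\Big(M\min\big\{1,\sqrt{(\ln L)/m}\big\}\Big).$$

Since $\mathbb EM\ge2m/9$, the bound on $\mathsf R_m(\mathsf{rk})$ follows.

Similarly, $m$ times the estimation error at $a_j$ equals $T_j'+Z'_j$, where $Z'_j=\sum_{i\text{ long}}(\xi_{ij}-\frac12)$. Given the pairs, $Z'$ is symmetric, independent of $T'$, and distributed as $Z$. Hence $\mathbb E\max_j|T'_j+Z'_j|\ge\mathbb E\max_j|Z'_j|$, which gives the same bound for the supremum deviation. □

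*Proof of Lemma 4.5.* (1) Take $K$ lines in general position in the plane. The vertices are their crossings, together with two endpoints on each line, placed beyond all its crossings. Join consecutive vertices on each line, with Euclidean weights. Let $\mu$ be uniform on the $K$ endpoint pairs, each of which has its line as its unique SP. The functions of the $\binom K2$ crossings are at pairwise distance at least $2/K$. Hence $N(\mathcal F_{\mathsf{ab}},\mu,1/(2K))\ge\binom K2$.

(2) Take $K\ge2$ disjoint paths on three vertices, so $n=3K$. The $K$ nonzero functions have disjoint supports and a common second moment $\mathsf v$. This equals $2/(n(n-1))$ for $\mathsf{ab}$ and $2/(n(n-1)^2)$ for $\mathsf{bp}$. By the central limit theorem and boundedness of second moments,

$$\sqrt m\,\mathsf R_m\to\sqrt{\mathsf v}\ \mathbb E\max\{0,\zeta_1,\dots,\zeta_K\},$$

where the $\zeta_j$ are independent standard Gaussians. The limit is $\Theta(\sqrt{\mathsf v\ln K})=\Theta(\sqrt{\mathsf v\ln(1/\mathsf v)})$.

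(3) Take vertices $u_1,\dots,u_r$ and $v$. For each $T\subseteq\{1,\dots,r\}$, add a vertex $w_T$ adjacent to $v$ and to every $u_i$ with $i\in T$. Then $f_{w_T}(u_i,v)=2^{1-r}\,\mathbb 1[i\in T]$, so these $r$ pairs are shattered at threshold $2^{-r}$. □
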